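\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[2]

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Note on the optimal speed of solving matching models with transferable utility and bounded elasticities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many evaluations of supply and demand it takes to solve a matching model with transferable utility, when the choice probabilities are only known to be positive and continuously differentiable with bounded own-elasticities. Let $\kappa\ge1$ be a known bound on the largest error in the initial wages, multiplied by the elasticity bound. A decentralized wage iteration reduces the total imbalance to a fraction $\epsilon$ of the population in $O\big((\kappa+\sqrt{\kappa/\epsilon})\log(\kappa/\epsilon)\big)$ evaluations, whatever the number of types. The usual fixed-point iteration can need order $1/\epsilon$. If the number of types is unrestricted and $\epsilon\le1/18$, no method that learns about tastes only through evaluations can improve our worst-case bound by more than a factor $O(\log^2(\kappa/\epsilon))$, even if it is centralized and randomized. With $\kappa$ suitably redefined, the upper bound also covers probit models and many-to-one logit models with complementarities.
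\end{abstract}

\section{Introduction}
In this note, we find how fast equilibrium wages can be computed in matching models with transferable utility and bounded substitution. These are the models of \cite{choo2006} and \cite{galichon2022}, with any distribution of tastes for which the own-elasticities of the choice probabilities are bounded.

Our starting point is \cite{andersen2024}. He solves such models by repeatedly moving each wage in proportion to the log-ratio of demand to supply, in the manner of \cite{BLP1995}, and he observes that convergence can be slow. Slow inner loops are a familiar obstacle to estimation \citep{dube2012}. They are commonly treated with spectral, SQUAREM or Anderson acceleration, which are compared numerically by \cite{fukasawa2024}. We ask how much of the slowness can be removed with a global guarantee and without further restrictions on tastes.

Let $\kappa$ be a known bound on the largest error in the initial wages, measured in units of the smallest step length in Andersen's iteration. Let $\epsilon$ be the tolerated imbalance as a fraction of the population. Our answer is that, up to logarithmic factors,
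\[
\kappa+\sqrt{\kappa/\epsilon}
\]
evaluations of supply and demand are sufficient (Theorem~\ref{thm_upper}). As many are necessary in the worst case when $\epsilon\le1/18$, the number of types is unrestricted, and tastes are accessible only through evaluations (Theorem~\ref{thm_lower}). The algorithm uses one evaluation per step, and it updates each wage from the supply and demand of that match alone. Its bound does not involve the number of types, their masses, or the share of unmatched agents.

Two further results follow from the same algorithm. On any given market where Andersen's iteration needs $N$ steps, a restarted version needs $\kappa+\sqrt N$ steps times two logarithmic factors, one of which involves the smallest match volume (Theorem~\ref{thm_root}). If the deterministic payoffs are known and the expected largest shock is bounded, then about $1/\epsilon$ evaluations suffice with only polylogarithmic dependence on the size of the payoffs (Theorem~\ref{thm_anneal}).

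The closest earlier guarantees concern the logit model, where solving for equilibrium is a form of matrix scaling. Sinkhorn's algorithm needs order $1/\epsilon$ steps \citep{dvurechensky2018,wang2026}. \cite{chenxu2026} add momentum and obtain an accelerated global rate provided that the number of restarts per stage is bounded. \cite{jambulapati2022} prove an accelerated rate for the objective value, with logarithmic dependence on the dimension. Box-constrained Newton methods depend only logarithmically on $1/\epsilon$ when the Hessian is stable, as it is for logit \citep{cohen2017,jambulapati2025}. We do not improve on those methods for logit at high accuracy, but Theorem~\ref{thm_lower} shows that bounded elasticities cannot replace their stability condition. For general tastes, one can use cutting planes \citep[cf.][]{paesleme2020} or Euclidean momentum \citep[cf.][]{chenjiangso2025}, at a cost that grows polynomially with the number of wages. Dimension-free acceleration is impossible for general convex functions that are smooth in the maximum norm \citep{guzman2015}.

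Our construction builds on the area convexity technique of \cite{sherman2017}, in the form developed for the entropy by \cite{jambulapati2019}, \cite{cohen2021} and \cite{jambulapati2022}. It also uses the lagged correction of \cite{chambolle2011} and \cite{malitsky2020}. The new observation is that bounded own-elasticities make this technique work for every distribution of tastes, and that it can then be run from choice probabilities alone by means of a vanishing match subsidy. In online learning, a bound of this kind is called differential consistency, and its link to hazard rates is due to \cite{abernethy2015}. We use that link in the lower bound.

Section~\ref{sec_model} describes the model. Section~\ref{sec_results} gives the assumptions, the iteration and the theorems. Section~\ref{sec_discussion} applies them to logit, probit and many-to-one models, and Section~\ref{sec_conclude} concludes. The proofs of the theorems are in the appendices.

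\section{Model}\label{sec_model}
There are finite sets $\mathcal X$ of worker types and $\mathcal Y$ of firm types. Their masses $n_x^X$ and $n_y^Y$ are positive and sum to one over both sides of the market. A match is a pair $e=(x,y)\in\M=\mathcal X\times\mathcal Y$, and it carries a wage $w_e$. A worker of type $x$ and a firm of type $y$ solve, respectively,
\begin{align*}
&\max\Big\{\zeta^X_{x0},\ \max_{y\in\mathcal Y}\big(\beta^X_{xy}+w_{xy}+\zeta^X_{xy}\big)\Big\},
&&\max\Big\{\zeta^Y_{0y},\ \max_{x\in\mathcal X}\big(\beta^Y_{xy}-w_{xy}+\zeta^Y_{xy}\big)\Big\}.
\end{align*}
The index $0$ stands for remaining unmatched. Each agent draws a vector of shocks $\zeta$ from a distribution that depends on the agent's type and includes any scale parameter. With $p^X_{xy}$ and $p^Y_{xy}$ denoting the choice probabilities, supply, demand, excess demand and volume are
\[
S_e(w)=n_x^Xp^X_{xy}(w),\quad D_e(w)=n_y^Yp^Y_{xy}(w),\quad Z=D-S,\quad V=D+S.
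\]
An equilibrium is a vector $w^*$ with $Z(w^*)=0$; see \cite{galichon2022} on existence and uniqueness. We call $\norm{Z(w)}_1$ the \emph{imbalance} at $w$.

It is convenient to let the two sides face different wages. For $u=(u^X,u^Y)\in\mathbb R^{\M}\times\mathbb R^{\M}$, the transfers received by workers and by firms, put
\[
q(u)=\big(S(u^X),\,D(-u^Y)\big).
\]
An \emph{evaluation} returns $q(u)$ exactly, at a point $u$ of our choice. It computes every choice probability once. If both sides must face the same wages, the same information takes two evaluations.

Let $G(u)$ be the total expected gain in maximized payoff from receiving the transfers $u$ instead of zero. This function is convex. When ties have probability zero, the envelope theorem gives $\nabla G=q$. Hence $-Z$ is the gradient of the convex function $w\mapsto G(w,-w)$.

\section{Results}\label{sec_results}
We use the assumptions of \cite{andersen2024}, with differentiability made explicit and with no bound required for the outside options.

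\begin{assumption}[Regularity]\label{as_support}
The shocks of each type have a density and full support, and the choice probabilities are continuously differentiable.
\end{assumption}

\begin{assumption}[Bounded own-elasticities]\label{as_elasticity}
There are known constants $c^X_e,c^Y_e>0$ such that, for all $w$ and $e$,
\[
\frac{\partial\log S_e(w)}{\partial w_e}\le\frac1{c_e^X},\qquad -\frac{\partial\log D_e(w)}{\partial w_e}\le\frac1{c_e^Y}.
\]
\end{assumption}

Andersen's iteration is $w\mapsto F(w)$, where
\begin{equation}\label{eq_F}
F_e(w)=w_e+\tau_e\log\frac{D_e(w)}{S_e(w)},\qquad \tau_e=\frac{c_e^Xc_e^Y}{c_e^X+c_e^Y}.
\end{equation}
In a random utility model, $\partial q_i/\partial u_j\le0$ for $j\ne i$. Also $\sum_j\partial q_i/\partial u_j\ge0$, since an equal increase in all transfers only draws agents from the outside option. With Assumption~\ref{as_elasticity}, these facts show that the Jacobian of $F$ is nonnegative with row sums at most one. So $F$ is monotone and nonexpansive in the maximum norm.\footnote{This is Andersen's argument. He states that $F$ is a contraction, but its modulus need not be below one uniformly in $w$. In the standard logit model, row $(x,y)$ sums to $1-(p^X_{x0}+p^Y_{0y})/2$, which has supremum one once each side has two types. We use only monotonicity and nonexpansiveness.} The same facts give $\sum_j|\partial q_i/\partial u_j|\le2\,\partial q_i/\partial u_i$. Therefore
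\begin{equation}\label{eq_P}
G\text{ is convex and }C^2,\quad q=\nabla G>0,\quad \norm q_1\le1,\quad \sum_j\Big|\frac{\partial q_i}{\partial u_j}\Big|\le\frac{2q_i}{\tau_i},
\end{equation}
where $\tau_i=\tau_e$ for both coordinates $i$ that belong to the match $e$.

We absorb the initial guess into the deterministic payoffs, so that it equals zero. Let $\tau=\min_e\tau_e$. For a radius $R\ge\tau$, put
\[
\kappa=R/\tau .
\]
Our iteration has one more parameter, $0<\eta\le1/(40\kappa)$, which determines
\[
\gamma=\eta/15,\qquad \lambda_e=\eta^2/\tau_e .
\]
Each match keeps a wage $w_e^t$, a target wage $z_e^t$ and a subsidy $k_e^t$, all equal to zero at $t=0$. In step $t$ we evaluate
\[
S^t=S(w^t+k^t),\qquad D^t=D(w^t-k^t),
\]
and write $Z^t=D^t-S^t$ and $V^t=D^t+S^t$. With $\xi^0=0$, and with $\clip$ denoting projection onto $[-2R,2R]$, the update is
\begin{subequations}\label{eq_alg}
\begin{align}
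\xi_e^t&=(1+\gamma)\lambda_e(V_e^t-V_e^{t-1})z_e^t-\gamma(Z_e^t-Z_e^{t-1})\qquad(t\ge1),\label{eq_xi}\\
z_e^{t+1}&=\clip\left[\frac1{1+\gamma}\left(z_e^t+\frac{\gamma Z_e^t-\xi_e^t}{\lambda_eV_e^t}\right)\right],\label{eq_z}\\
w_e^{t+1}&=\frac{w_e^t+\gamma z_e^{t+1}}{1+\gamma},\label{eq_w}\\
k_e^{t+1}&=\frac{k_e^t-\frac12\lambda_e\big[(z_e^{t+1})^2-(z_e^t)^2\big]}{1+\gamma}.\label{eq_k}
\end{align}
\end{subequations}
Appendix~\ref{sec_derivation} derives these equations. All constants hidden in $O(\cdot)$ below are universal.

\begin{thm}[Upper bound]\label{thm_upper}
Suppose that Assumptions~\ref{as_support} and~\ref{as_elasticity} hold, or more generally that Eq.~\eqref{eq_P} holds. Suppose that an equilibrium satisfies $\norm{w^*}_\infty\le R$, and let $0<\epsilon\le1/2$. With $\eta=\min\{1/(40\kappa),\sqrt{\epsilon/(6\kappa)}\}$, the iteration \eqref{eq_alg} satisfies $\norm{Z(w^t)}_1\le\epsilon$ for all $t\ge75\eta^{-1}\log(32\sqrt\kappa/\epsilon)$. The number of evaluations needed is therefore
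\[
O\Big(\big(\kappa+\sqrt{\kappa/\epsilon}\,\big)\log(\kappa/\epsilon)\Big).
\]
\end{thm}

In the next theorem, a \emph{method} is any adaptive and possibly randomized procedure. It may use unlimited computation, and it knows the type sets, masses, deterministic payoffs and elasticity bounds. It learns about the distribution of shocks through evaluations.

\begin{thm}[Lower bound]\label{thm_lower}
There is a universal constant $c_0>0$ with the following property. Let $\tau>0$, $\kappa\ge1$ and $0<\epsilon\le1/18$. Consider all markets that satisfy Assumptions~\ref{as_support} and~\ref{as_elasticity} with $c^X_e=c^Y_e=2\tau$ and have an equilibrium with $\norm{w^*}_\infty\le\kappa\tau$. Suppose that on each of them a method makes fewer than $T$ evaluations and, with probability at least $1/2$, returns wages with imbalance at most $\epsilon$. Then
\[
T\ge c_0\,\frac{\kappa+\sqrt{\kappa/\epsilon}}{\log(\kappa/\epsilon)}.
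\]
This holds already for markets with one worker type and $\lceil10T\log(2T)\rceil$ firm types.
\end{thm}

The third theorem compares the two iterations on a fixed market, and it controls the error in every wage.

\begin{thm}[Market-by-market speed-up]\label{thm_root}
Let Assumptions~\ref{as_support} and~\ref{as_elasticity} hold, let $\norm{w^*}_\infty\le R$, and let $0<\delta\le R/4$. Suppose that we are given an integer $N\ge1$ and a number $\underline V>0$ such that
\[
\norm{F^N(w)-w^*}_\infty\le\delta\quad\text{and}\quad\min_eV_e(w)\ge\underline V\qquad\text{whenever }\norm{w-w^*}_\infty\le R .
\]
Then $\lceil\log_4(R/\delta)\rceil$ runs of \eqref{eq_alg}, each started at the output of the previous one, give $\norm{w-w^*}_\infty\le4\delta$. With $\bar\tau=\max_e\tau_e$, the total number of evaluations is
\[
O\Big(\big(\kappa+\sqrt N\big)\,\log\frac R\delta\,\log\frac{\kappa^2NR\bar\tau}{\delta^2\underline V}\Big).
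\]
\end{thm}

The last theorem needs no bound on the equilibrium wages.

\begin{thm}[Large payoffs]\label{thm_anneal}
Let Assumptions~\ref{as_support} and~\ref{as_elasticity} hold, let the shocks have mean zero, and let $\beta=(\beta^X,\beta^Y)$ be known. Suppose that the expected largest shock of every type is at most $\Lambda\tau$, for a known $\Lambda\ge1$. Put $J=\lceil\log_2(2+\norm\beta_\infty/\tau)\rceil$. For $0<\epsilon\le1/2$, wages with imbalance at most $\epsilon$ can be computed with
\[
O\Big(\frac{\Lambda J^2}{\epsilon}\log\frac{\Lambda J}{\epsilon}\Big)
\]
evaluations.
\end{thm}

\section{Discussion}\label{sec_discussion}
In Eq.~\eqref{eq_alg}, the target reacts strongly to excess demand, and the wage is a moving average of past targets. Together they create momentum. Excess demand is divided by the current volume, so small and large matches adjust at comparable speeds. This is why the number of matches does not appear in Theorem~\ref{thm_upper}. The standard bound for momentum with a fixed Euclidean step would be of order $\sqrt{|\M|\kappa/\epsilon}$.

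The difficulty is that volumes can change by a factor exponential in $\kappa$ along the way, and the usual analysis of momentum needs a fixed metric. The subsidy cancels the error caused by this change. It never exceeds $\tau/800$ in absolute value, it tends to zero, and all our guarantees refer to the market without it.

Since the imbalance can be checked with one evaluation, $R$ need not be known in Theorem~\ref{thm_upper}. Trying $R=\tau,2\tau,4\tau,\dots$ costs only a constant factor. Theorem~\ref{thm_lower} shows that pooling information across matches gains at most logarithmic factors in the worst case. It also rules out, for this class and any fixed $\kappa$, a bound that is polylogarithmic in both $1/\epsilon$ and the number of types.

\subsection{The logit and nested logit cases}
Let the shocks have a common scale $\sigma$. By the elasticity bounds collected in \cite{andersen2024}, we may take $\tau=\sigma/2$ for the logit model. For the nested and generalized nested logit models we may take $\tau=c\sigma/2$, where $c$ is the smallest nesting parameter. Assumption~\ref{as_elasticity} is preserved under mixing, so the same values apply with additive random coefficients.

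Already for logit, Eq.~\eqref{eq_F} can need order $1/\epsilon$ steps at constant $\kappa$. Take one type on each side, equal masses, $\sigma=1$, and $\beta^X=\beta^Y=-\log(10\epsilon)$, so that $w^*=0$. For small $\epsilon$ and $1/2\le w\le1$, direct calculation gives $|Z(w)|>\epsilon$ and $|F(w)-w|\le12\epsilon$. From $w=1$, at least $1/(24\epsilon)$ steps are needed, against $O(\epsilon^{-1/2}\log(1/\epsilon))$ for Eq.~\eqref{eq_alg}.

Without random coefficients, all three models have Gumbel marginals. If each side has at most $n$ types, a union bound allows $\Lambda=2(1+\log(1+n))/c$ in Theorem~\ref{thm_anneal}, with $c=1$ for logit. The cost then grows only polylogarithmically as $\sigma\to0$.

\subsection{The probit case}
Normal shocks violate Assumption~\ref{as_elasticity}, but Theorem~\ref{thm_upper} can still be used. Suppose that every vector of shocks is the sum of independent $\mathcal N(0,\sigma^2)$ coordinates and an arbitrary independent vector. This includes every normal distribution whose covariance matrix has all eigenvalues at least $\sigma^2$.

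Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $a\ge1$ and all $s$,
\[
\varphi(s)\le2a\,\Phi(s)+\varphi(a).
\]
This is clear for $s\le-a$, and for $s\ge-a$ Mills' inequality gives $\varphi(s)/\Phi(s)\le a+1/a$. Take $a=\sqrt{2\log(2|\M|)}$ and condition on everything except the normal shock of option $i$. We obtain
\[
\frac{\partial q_i}{\partial u_i}\le\frac{2a}\sigma\Big(q_i+\frac1{2|\M|}\Big).
\]
Now add $1/(2|\M|)$ to every supply and every demand, and divide by two. This halves excess demand and leaves the equilibrium unchanged. The modified system satisfies Eq.~\eqref{eq_P} with $\tau_e=\sigma/(2a)$. So Theorem~\ref{thm_upper} applies with $\kappa=O(1+R\sigma^{-1}\sqrt{\log(2|\M|)})$.

\subsection{The many-to-one case}
Eq.~\eqref{eq_P} does not restrict the signs of the cross-effects. Suppose that each agent chooses from a finite menu of bundles of at most $b$ matches, with an independent logit shock of scale $\sigma$ for each bundle. Suppose also that every match belongs to some bundle on each side. The values of the bundles are arbitrary, so workers may be complements, and Eq.~\eqref{eq_F} need not be monotone.

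Let $o_i$ be the number of units of coordinate $i$ in an agent's chosen bundle. Then
\[
\frac{\partial\,\mathbb E[o_i]}{\partial u_j}=\frac{\operatorname{Cov}(o_i,o_j)}\sigma,\qquad \sum_j|\operatorname{Cov}(o_i,o_j)|\le2b\,\mathbb E[o_i].
\]
After all quantities are divided by $b$, Eq.~\eqref{eq_P} holds with $\tau_e=\sigma/b$. If an equilibrium lies within distance $R\ge\sigma/b$, Theorem~\ref{thm_upper} yields imbalance at most $b\epsilon$, with $\kappa=bR/\sigma$. The number of bundles affects only the cost of an evaluation.

\section{Conclusion}\label{sec_conclude}
Under bounded own-elasticities and with an unrestricted number of types, the worst-case cost of solving a matching model with transferable utility is $\kappa+\sqrt{\kappa/\epsilon}$ evaluations, up to logarithmic factors. A decentralized iteration attains it. Our constants were chosen to keep the proofs short, and we have not tested the iteration numerically. Tuning it for nested fixed-point estimation, and closing the logarithmic gap, are left for future work.

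\appendix
\section{Derivation of the iteration}\label{sec_derivation}
In this appendix we assume only Eq.~\eqref{eq_P}, $R\ge\tau$ and $\eta\le1/(40\kappa)$. Then
\begin{equation}\label{eq_small}
2R\lambda_e\le\eta/20,\qquad \gamma\le1/(600\kappa),\qquad \lambda_e\tau_e=\eta^2.
\end{equation}
Products, squares and absolute values of vectors are taken coordinatewise.

The \emph{box} is $[-2R,2R]^{\M}$. A vector $\nu$ is \emph{outward} at a point $z$ of the box if $\nu_e=0$ when $|z_e|<2R$, and $\nu_ez_e\ge0$ otherwise. In that case $\ip\nu{z-z'}\ge0$ for every $z'$ in the box. By Brouwer's theorem, the map $z\mapsto\clip[z+Z(z)-\lambda V(z)z]$ has a fixed point $z^\circ$. With $V^\circ=V(z^\circ)$, it satisfies the regularized market-clearing condition
\begin{equation}\label{eq_reg}
Z(z^\circ)=\lambda V^\circ z^\circ+\nu^\circ,\qquad\nu^\circ\text{ outward at }z^\circ .
\end{equation}

A \emph{state} is a pair $\omega=(u,z)$ with $z$ in the box. For a state we write $q=q(u)=(S,D)$, $V=D+S$ and $Z=D-S$, and we use primes for a second state. Define
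\begin{align*}
r(\omega)&=\ip qu-G(u)+\tfrac12\ip{\lambda V}{z^2}, & \pi(\omega)&=(q,\ z),\\
\Gamma(\omega)&=\big(u+\tfrac12(\lambda z^2,\lambda z^2),\ \lambda Vz\big), & g(\omega)&=\big(u-(z,-z),\ \lambda Vz-Z\big).
\end{align*}
The function $r$ is a regularizer of Sherman's type, with the convex conjugate of $G$ in place of the entropy. One may think of $\Gamma$ as its gradient with respect to $\pi$, although we do not need this.

Let $u^t=(w^t+k^t,-w^t+k^t)$ and $\omega^t=(u^t,z^t)$. Let $u^\circ=(z^\circ,-z^\circ)$ and $\omega^\circ=(u^\circ,z^\circ)$. Eq.~\eqref{eq_reg} says that $g(\omega^\circ)=(0,-\nu^\circ)$. The iteration is built to satisfy
\begin{equation}\label{eq_step}
\Gamma(\omega^{t+1})-\Gamma(\omega^t)+\gamma g(\omega^{t+1})=\big(0,\ \xi^{t+1}-\xi^t-\nu^{t+1}\big),
\end{equation}
where $\nu^{t+1}=\lambda V^tz^t+\gamma Z^t-\xi^t-(1+\gamma)\lambda V^tz^{t+1}$. The first block follows from Eq.~\eqref{eq_w}--\eqref{eq_k}, and the second from Eq.~\eqref{eq_xi}. By Eq.~\eqref{eq_z}, $\nu^{t+1}$ is outward at $z^{t+1}$. Thus each step is an implicit step whose error $\xi^{t+1}$ is corrected one step later.

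For two states put $d_e=|S_e-S_e'|+|D_e-D_e'|$, and
\begin{align*}
B(u,u')&=G(u)-G(u')-\ip{q'}{u-u'},\\
P(\omega,\omega')&=\sum_e\frac{\tau_ed_e^2}{V_e+V'_e},\qquad Q(\omega,\omega')=\sum_e\lambda_e(V_e+V_e')(z_e-z_e')^2,\\
E(\omega,\omega')&=B(u,u')+\tfrac14Q(\omega,\omega'),\\
H(\omega,\omega')&=r(\omega')-r(\omega)-\ip{\Gamma(\omega)}{\pi(\omega')-\pi(\omega)}.
\end{align*}

\begin{lem}\label{lem_basic}
For any two states, $|\log(q_i/q_i')|\le2\norm{u-u'}_\infty/\tau$ for all $i$, and $P(\omega,\omega')\le4B(u,u')$.
\end{lem}

\begin{proof}
The first claim follows by integrating Eq.~\eqref{eq_P} along a segment. For the second, the symmetry of $\nabla^2G$ and Eq.~\eqref{eq_P} give $\nabla^2G\preceq\operatorname{diag}(2q_i/\tau_i)$. In the variables $\chi_i=\exp(2u_i/\tau_i)$, the Hessian of $G$ is
\[
\operatorname{diag}\Big(\frac{\tau_i}{2\chi_i}\Big)\Big[\nabla^2G-\operatorname{diag}\Big(\frac{2q_i}{\tau_i}\Big)\Big]\operatorname{diag}\Big(\frac{\tau_i}{2\chi_i}\Big)\preceq0 .
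\]
So $G$ is convex in $u$ and concave in $\chi$. For every vector $h$,
\[
G(u')+\ip{q'}{u+h-u'}\le G(u+h)\le G(u)+\sum_i\frac{\tau_iq_i}2\big(\exp(2h_i/\tau_i)-1\big).
\]
Choose $h_i=\frac12\tau_i\log(q_i'/q_i)$ and use $\log(q_i'/q_i)\ge2(1-\sqrt{q_i/q_i'})$. This gives
\[
B(u,u')\ge\sum_i\frac{\tau_i}2\Big(q_i'\log\frac{q_i'}{q_i}-q_i'+q_i\Big)\ge\sum_i\frac{\tau_i}2\Big(\sqrt{q_i}-\sqrt{q'_i}\Big)^2 .
\]
By Cauchy--Schwarz, $d_e^2\le2(V_e+V'_e)\sum_i(\sqrt{q_i}-\sqrt{q'_i})^2$, where the sum is over the two coordinates of $e$. The claim follows.
\end{proof}

\begin{lem}\label{lem_geometry}
For any two states,
\[
|H(\omega,\omega')-E(\omega,\omega')|\le\tfrac1{10}E(\omega,\omega'),\qquad
\ip{g(\omega)-g(\omega')}{\pi(\omega)-\pi(\omega')}\ge E(\omega,\omega').
\]
\end{lem}

\begin{proof}
By Eq.~\eqref{eq_small}, Cauchy--Schwarz and Lemma~\ref{lem_basic},
\begin{equation}\label{eq_cross}
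\sum_e2R\lambda_ed_e|z_e-z'_e|\le\frac\eta{20}\sum_ed_e|z_e-z_e'|\le\frac{\sqrt{PQ}}{20}\le\frac{P+Q}{40}\le\frac{E(\omega,\omega')}{10}.
\end{equation}
The left side is symmetric in the two states, so it is also at most $E(\omega',\omega)/10$. Expanding the definitions gives
\[
H(\omega,\omega')=E(\omega,\omega')+\sum_e\lambda_e\frac{3z_e+z_e'}4(V_e-V_e')(z_e-z_e')
\]
and
\begin{align*}
\ip{g(\omega)-g(\omega')}{\pi(\omega)-\pi(\omega')}
={}&E(\omega,\omega')+E(\omega',\omega)\\
&+\sum_e\lambda_e\frac{z_e+z_e'}2(V_e-V_e')(z_e-z_e').
\end{align*}
In the second identity the two terms in $\ip{Z-Z'}{z-z'}$ cancel, and $\ip{u-u'}{q-q'}=B(u,u')+B(u',u)$. Since $|V_e-V'_e|\le d_e$, Eq.~\eqref{eq_cross} bounds both sums in absolute value.
\end{proof}

\section{Proof of Theorem~\ref{thm_upper}}\label{sec_upper}
We first show that the iteration solves Eq.~\eqref{eq_reg} at a geometric rate. This part does not require an equilibrium within distance $R$.

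\begin{prop}\label{prop_rate}
Assume Eq.~\eqref{eq_P}, $R\ge\tau$ and $\eta\le1/(40\kappa)$, and put $\rho=\exp(-\eta/75)$. For all $t$ and $e$,
\[
\norm{Z(w^t)-Z(z^\circ)}_1\le16\sqrt\kappa\,\rho^t,\qquad
|w_e^t-z_e^\circ|\le16\sqrt{\frac R{\lambda_eV_e^\circ}}\;\rho^t .
\]
\end{prop}

\begin{proof}
\emph{Step 1: volumes change slowly.} For a sequence $f^t$, define its moving average by $\bar f^0=f^0$ and $\bar f^{t+1}=(\bar f^t+\gamma f^{t+1})/(1+\gamma)$. Eq.~\eqref{eq_w}--\eqref{eq_k} say that
\begin{equation}\label{eq_avg}
w^t=\bar z^t,\qquad k^t=\bar v^t-v^t,\qquad\text{where }v^t=\tfrac12\lambda(z^t)^2 .
\end{equation}
Hence $w^t$ lies in the box, $|w^{t+1}_e-w^t_e|\le4\gamma R\le\tau/150$, and $|k^t_e|\le2\lambda_eR^2\le\tau/800$. So $\norm{u^{t+1}-u^t}_\infty\le\tau/100$, and Lemma~\ref{lem_basic} gives $V^{t}\le\frac54V^{t+1}$.

\emph{Step 2: the correction is small.} Put $A_0=0$ and $A_t=E(\omega^{t-1},\omega^t)$. For $t\ge1$, let $d_e$ refer to the pair $\omega^{t-1},\omega^t$. Eq.~\eqref{eq_xi} and \eqref{eq_small} give
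\[
|\xi_e^t|\le\Big(\frac{1+\gamma}{20}+\frac1{15}\Big)\eta d_e\le\frac{\eta d_e}8 .
\]
By Cauchy--Schwarz and $V^{t-1}+V^t\le\frac94V^t$, every state $\omega'$ satisfies
\begin{equation}\label{eq_xibound}
|\ip{\xi^t}{z^t-z'}|\le\tfrac3{16}\sqrt{P(\omega^{t-1},\omega^t)\,Q(\omega^t,\omega')}\le\tfrac38\big(A_t+E(\omega^t,\omega')\big).
\end{equation}
The outer inequality is trivial for $t=0$.

\emph{Step 3: a potential decreases.} Write $H_t=H(\omega^t,\omega^\circ)$, $E_t=E(\omega^t,\omega^\circ)$ and $C_t=\ip{\xi^t}{z^t-z^\circ}$. The definition of $H$ gives
\[
H_{t+1}-H_t+H(\omega^t,\omega^{t+1})=\ip{\Gamma(\omega^{t+1})-\Gamma(\omega^t)}{\pi(\omega^{t+1})-\pi(\omega^\circ)} .
\]
Substitute Eq.~\eqref{eq_step} on the right. We have $\ip{\nu^{t+1}}{z^{t+1}-z^\circ}\ge0$. By Lemma~\ref{lem_geometry},
\[
\ip{g(\omega^{t+1})}{\pi(\omega^{t+1})-\pi(\omega^\circ)}\ge E_{t+1}+\ip{\nu^\circ}{z^\circ-z^{t+1}}\ge E_{t+1},
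\]
and $H(\omega^t,\omega^{t+1})\ge\frac9{10}A_{t+1}$. Therefore
\[
H_{t+1}-H_t+\tfrac9{10}A_{t+1}\le-\gamma E_{t+1}+C_{t+1}-C_t+\ip{\xi^t}{z^t-z^{t+1}} .
\]
By Eq.~\eqref{eq_xibound}, the last term is at most $\frac38(A_t+A_{t+1})$. So $\Psi_t=H_t-C_t+\frac38A_t$ satisfies
\[
\Psi_{t+1}+\tfrac3{20}A_{t+1}+\gamma E_{t+1}\le\Psi_t .
\]
Lemma~\ref{lem_geometry} and Eq.~\eqref{eq_xibound} with $\omega'=\omega^\circ$ give $\frac12E_t\le\Psi_t\le\frac32E_t+\frac34A_t$. It follows that $(1+\gamma/2)\Psi_{t+1}\le\Psi_t$, and hence $\Psi_{t+1}\le\rho^2\Psi_t$.

At the start, $B(0,u^\circ)\le\ip{q(u^\circ)-q(0)}{u^\circ}\le4R$ and $\frac14Q(\omega^0,\omega^\circ)\le2R^2\max_e\lambda_e\le R$. Thus
\begin{equation}\label{eq_decay}
E_t\le3E_0\rho^{2t}\le15R\rho^{2t}.
\end{equation}

\emph{Step 4: from targets to wages.} Since $1/\rho\le1+\gamma/2$, induction shows that a sequence bounded by $c\rho^t$ has a moving average bounded by $2c\rho^t$. Put $f^t=|z^t-z^\circ|$. Eq.~\eqref{eq_decay} gives
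\[
\sum_e\lambda_eV^\circ_e(f^t_e)^2\le60R\rho^{2t}.
\]
As $|w^t-z^\circ|\le\bar f^t$, the second claim of the proposition follows.

\emph{Step 5: removing the subsidy.} Put $\delta_t=\sqrt{60\kappa}\,\rho^t$. Cauchy--Schwarz, Lemma~\ref{lem_basic} and Eq.~\eqref{eq_decay} give
\[
\norm{q(u^t)-q(u^\circ)}_1\le\sqrt{2P(\omega^t,\omega^\circ)/\tau}\le\sqrt2\,\delta_t,\qquad
\eta\sum_e\frac{V_e^\circ f_e^t}{\tau_e}\le\delta_t .
\]
We have $|(z^t)^2-(z^\circ)^2|\le4Rf^t$, so Eq.~\eqref{eq_small} and \eqref{eq_avg} give $|k^t|\le\frac\eta{20}(\bar f^t+f^t)$. Using also $|k_e^t|\le\tau/800$,
\[
\sum_e\frac{V_e^t|k_e^t|}{\tau_e}\le\sum_e\frac{V_e^\circ|k_e^t|}{\tau_e}+\frac{\norm{V^t-V^\circ}_1}{800}\le\frac{3\delta_t}{20}+\frac{\sqrt2\,\delta_t}{800}\le\frac{\delta_t}5 .
\]
On the segment from $u^t$ to $(w^t,-w^t)$, Lemma~\ref{lem_basic} gives $q\le\frac54q(u^t)$. By the symmetry of $\nabla^2G$, Eq.~\eqref{eq_P} also bounds its column sums. Integrating along the segment,
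\[
\norm{q(w^t,-w^t)-q(u^t)}_1\le\frac52\sum_e\frac{V_e^t|k_e^t|}{\tau_e}\le\frac{\delta_t}2 .
\]
So $\norm{Z(w^t)-Z(z^\circ)}_1\le(\sqrt2+\frac12)\delta_t\le16\sqrt\kappa\,\rho^t$.
\end{proof}

We now prove Theorem~\ref{thm_upper}. Since $-Z$ is the gradient of a convex function and $Z(w^*)=0$, we have $\ip{Z(z^\circ)}{z^\circ-w^*}\le0$. Wherever $\nu_e^\circ\ne0$, the difference $z_e^\circ-w_e^*$ has the sign of $\nu^\circ_e$ and absolute value at least $R$. Eq.~\eqref{eq_reg} therefore gives
\[
R\norm{\nu^\circ}_1\le\ip{\nu^\circ}{z^\circ-w^*}\le\sum_e\lambda_eV_e^\circ z_e^\circ(w_e^*-z_e^\circ)\le\frac{\eta^2R^2}{4\tau}.
\]
Also $\norm{\lambda V^\circ z^\circ}_1\le2\eta^2\kappa$. Hence $\norm{Z(z^\circ)}_1\le3\eta^2\kappa\le\epsilon/2$. For the stated values of $t$, Proposition~\ref{prop_rate} gives $\norm{Z(w^t)-Z(z^\circ)}_1\le\epsilon/2$. \qed

\section{Proof of Theorem~\ref{thm_lower}}\label{sec_lower}
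We hide a small group of very responsive workers in a large unresponsive population. The large group keeps the elasticities bounded. The small group must be spread over many firms to clear the market, but an evaluation reveals its valuation of only those firms that it currently considers.

\emph{Step 1: the markets.} By changing the unit of money, we may take $\tau=1/12$. Put
\[
m=9\epsilon,\quad K=64T,\quad n=\lceil10T\log(2T)\rceil,\quad\Delta=\log(1+mn),\quad R_0=(K+2)\Delta .
\]
There is one worker type, of mass $1/2$, and there are $n$ firm types, each of mass $1/(2n)$. The market depends on a hidden vector $h\in\{1,\dots,K\}^n$. We index matches by $y\in\{1,\dots,n\}$, and for the outside option we set $h_0=-1$ and $w_0=0$.

Let $\Sigma>1$ be large. Below, $o(1)$ denotes a term that vanishes as $\Sigma\to\infty$, uniformly in $h$ and $w$. We take $\beta^X=0$, and the workers' shocks are a mixture of two distributions.
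\begin{itemize}
\item A fraction $1-m\ge1/2$ has logit shocks of scale $\Sigma$. Their choice probabilities are $\ell_y(w)=\exp(w_y/\Sigma)/\sum_{j=0}^n\exp(w_j/\Sigma)$.
\item A fraction $m$, the \emph{responsive} workers, has shocks $\Delta h_y+\upsilon_y$ for $0\le y\le n$. The $\upsilon_y$ are independent, with density $f(s)$ proportional to $\exp(-s)$ on $[0,\Delta]$. We denote their choice probabilities by $p_y(w)$.
\end{itemize}
Each firm has logit shocks of scale $\Sigma$ and hires with probability $\phi(w_y)$. Its deterministic payoff is chosen so that $\phi(0)=(1-m)\frac n{n+1}+\frac m2$. Thus
\begin{equation}\label{eq_hardZ}
2Z_y(w)=\frac{\phi(w_y)}n-(1-m)\ell_y(w)-mp_y(w).
\end{equation}
The mixture has a density and full support. The functions $p_y$ are continuously differentiable, because $f$ is bounded and continuous except at two points. So Assumption~\ref{as_support} holds.

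Let $L(w)=\max_{0\le j\le n}(w_j+\Delta h_j)$. Call a firm type $y$ a \emph{contender} at $w$ if $w_y+\Delta h_y>L(w)-\Delta$. If $y$ is not a contender, then $p_y$ and $\partial p_y/\partial w_y$ are zero. Every contender satisfies
\begin{equation}\label{eq_contender}
w_y\ge\max_{0\le j\le n}w_j-R_0,\qquad\text{and so}\qquad\ell_y(w)\ge\frac1{n+1}-o(1).
\end{equation}

\emph{Step 2: elasticities are bounded.} On $[0,\Delta]$ we have $f(s)=\Pr[\upsilon_y>s]+1/(mn)$. Conditioning on the other shocks gives $m\,\partial p_y/\partial w_y\le mp_y+1/n$. For a contender and large $\Sigma$, Eq.~\eqref{eq_contender} gives $1/n\le5(1-m)\ell_y$. Since $\partial\ell_y/\partial w_y<\ell_y$, the own-elasticity of supply is below $6$ for every $y$ and $w$. The own-elasticity of demand is below $1/\Sigma$. So Assumption~\ref{as_elasticity} holds with $c^X_e=c^Y_e=1/6=2\tau$. The same argument bounds the elasticities of the outside options, as \cite{andersen2024} requires.

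\emph{Step 3: the equilibrium is within distance $R_0$.} At $\hat w_y=-\Delta h_y$, the responsive workers all work and split equally among the firms. Hence $2Z_y=-m/(2n)+o(1)$ for every $y$. At $\hat w-2\Delta\mathbf 1$ none of them works, and $2Z_y=m/(2n)+o(1)$. For large $\Sigma$, the monotone and continuous map $F$ therefore sends the order interval $[\hat w-2\Delta\mathbf 1,\hat w]$ into itself. It has a fixed point $w^*$ there, and $\norm{w^*}_\infty\le R_0$.

\emph{Step 4: a good answer has many contenders.} Suppose that the set $\mathcal C$ of contenders at $w$ has at most $n/2$ elements. If all wages are nonpositive, then $\phi(w_y)\ge\phi(0)$ and $\ell_0\ge1/(n+1)$. By Eq.~\eqref{eq_contender}, the firm types outside $\mathcal C$ satisfy $\sum_{y\notin\mathcal C}\ell_y\le(n-|\mathcal C|)/(n+1)+o(1)$. Eq.~\eqref{eq_hardZ} then gives
\[
2\sum_{y\notin\mathcal C}Z_y\ge(n-|\mathcal C|)\frac m{2n}-o(1)\ge\frac m4-o(1).
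\]
If some wage is positive, all responsive workers work, so $\sum_{y\in\mathcal C}p_y=1$. By Eq.~\eqref{eq_contender}, $\phi(w_y)\le\phi(0)+o(1)$ on $\mathcal C$, and
\[
2\sum_{y\in\mathcal C}Z_y\le|\mathcal C|\frac m{2n}-m+o(1)\le-\frac{3m}4+o(1).
\]
For large $\Sigma$, both cases give $\norm{Z(w)}_1>m/9=\epsilon$. We now fix a value of $\Sigma$ that is large enough in Steps 2--4 for all $h$.

\emph{Step 5: contenders are hard to find.} Draw $h$ uniformly and fix the random seed of the method. Count its output as a last query, and pad the run to exactly $T$ queries. Demand does not depend on $h$. Supply at $w$ depends on $h$ only through the set of contenders and their values $h_y$. Given $L=L(w)$, the firm type $y$ is a contender if and only if
\begin{equation}\label{eq_test}
h_y=\lfloor(L-w_y)/\Delta\rfloor .
\end{equation}
The number $L(w)$ is determined by $w$ and a \emph{label} $(j,h_j)$, where $j$ attains the maximum. There are $nK+1$ possible labels.

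Fix any sequence of $T$ labels, independently of $h$, and simulate the method as follows. At each query, compute $L$ from the next label and apply the test \eqref{eq_test} to every $y$. Answer as if the responsive workers could choose only the outside option and the firm types that pass. When the labels are those of the true run, the simulation reproduces the true run.

The simulation accesses each $h_y$ only through at most $T$ equality tests. Given all past outcomes, the coordinates that have not yet passed are independent and uniform on their untested values. The outcomes therefore have the same law as in the following experiment. Draw independent uniform numbers $\theta_y\in\{1,\dots,K\}$, and declare the $\theta_y$-th distinct value in $\{1,\dots,K\}$ that is tested for $y$ to be the correct one. Only firm types with $\theta_y\le T$ can ever pass. So more than $n/2$ of them pass with probability at most $2^n(T/K)^{n/2}=4^{-n}$.

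By Step 4 and a union bound over the sequences of labels, the method succeeds with probability at most $(nK+1)^T4^{-n}$. This is below $1/2$, because $nK+1\le705T^3$ and $n\ge10T\log(2T)$. The bound holds for every seed. Hence there is a vector $h$ on which the randomized method succeeds with probability below $1/2$.

\emph{Step 6: conclusion.} By Steps 1--3, this contradicts the hypothesis unless $R_0>\kappa/12$. Since $K+2\le66T$ and $n\le12T\log(2T)$, we must have
\[
\kappa<792\,T\log\big(1+108\,\epsilon T\log(2T)\big).
\]
If $T\ge\kappa/\epsilon$, the theorem holds. Otherwise $\log(2T)\le2\log(\kappa/\epsilon)$. The outer logarithm is then $O(\log(\kappa/\epsilon))$, which gives $\kappa=O(T\log(\kappa/\epsilon))$. It is also at most $216\,\epsilon T\log(\kappa/\epsilon)$, which gives $\kappa/\epsilon=O(T^2\log(\kappa/\epsilon))$. These two bounds prove the theorem. \qed

\section{Proof of Theorem~\ref{thm_root}}\label{sec_root}
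Take $\eta=\min\{1/(40\kappa),1/\sqrt{20N}\}$. Consider one run, and translate wages so that it starts at zero. Suppose that $a=\norm{w^*}_\infty\le R$.

Let $h=\max_e(z_e^\circ-w_e^*)$. Suppose that $h>0$ and that $e$ attains the maximum. The Jacobian of $F$ is nonnegative with row sums at most one, so $F_e(z^\circ)\le w_e^*+h=z_e^\circ$. This means that $Z_e(z^\circ)\le0$. By Eq.~\eqref{eq_reg}, $Z_e(z^\circ)$ has the sign of $z_e^\circ$, so $z_e^\circ\le0$. It follows that $h\le a$ in all cases.

No coordinate of $z^\circ$ equals $2R$. Such a coordinate would have $z_e^\circ-w_e^*\ge R\ge h$, so it would attain a positive maximum with $z^\circ_e>0$. The same arguments apply with the signs reversed. Therefore
\[
\norm{z^\circ-w^*}_\infty\le a,\qquad\norm{z^\circ}_\infty\le2a,\qquad\nu^\circ=0 .
\]
Eq.~\eqref{eq_reg} now gives $\log(D_e/S_e)=2\artanh(\lambda_ez_e^\circ)$ at $z^\circ$, where $|\lambda_ez_e^\circ|\le\eta/20$. Hence $\norm{F(z^\circ)-z^\circ}_\infty\le5\eta^2a$. Since $F$ is nonexpansive,
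\[
\norm{z^\circ-w^*}_\infty\le\norm{z^\circ-F^N(z^\circ)}_\infty+\delta\le5N\eta^2a+\delta\le a/4+\delta .
\]
By Proposition~\ref{prop_rate}, $\norm{w^t-z^\circ}_\infty\le\delta$ once
\[
t\ge\frac{75}\eta\log\frac{16\sqrt{R\bar\tau}}{\eta\delta\sqrt{\underline V}} .
\]
A run of this length reduces the distance to equilibrium from $a$ to at most $a/4+2\delta$. This is at most $R$, so the argument can be repeated. After $\lceil\log_4(R/\delta)\rceil$ runs, the distance is at most $\delta+8\delta/3\le4\delta$. Since $1/\eta=O(\kappa+\sqrt N)$, the stated number of evaluations follows. \qed

\section{Proof of Theorem~\ref{thm_anneal}}\label{sec_anneal}
We inflate the shocks and then shrink them in stages, in the spirit of the $\epsilon$-scaling of \cite{bertsekas1988}. For $s\ge0$, let $U_s(w)$ be the total expected maximized payoff when all shocks are multiplied by $s$. For $s>0$, let $Z_{(s)}=-\nabla U_s$ be the excess demand of that market. It satisfies Eq.~\eqref{eq_P} with $s\tau_e$ in place of $\tau_e$. An evaluation of it at $u$ is an evaluation of the original market at $(u+\beta)/s-\beta$.

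Jensen's inequality and the subadditivity of the maximum give
\[
0\le U_0\le U_s\le U_0+s\Lambda\tau,\qquad U_0(0)\le\norm\beta_\infty .
\]
We use the $J+1$ stages $s=2^J,2^{J-1},\dots,1$, and we put $\epsilon'=\epsilon/(J+1)$. The first stage starts at $\tilde w=0$, and there we set $\epsilon_0=0$. Each later stage starts at the previous output $\tilde w$, and there we set $\epsilon_0=\norm{Z_{(2s)}(\tilde w)}_1$. In both cases,
\begin{equation}\label{eq_gap}
U_s(\tilde w)-U_s(\tilde w+z)\le\epsilon_0\norm z_\infty+3s\Lambda\tau\qquad\text{for all }z .
\end{equation}
For the first stage this follows from $\norm\beta_\infty\le2^J\tau$. For later stages it follows from the convexity of $U_{2s}$ and from $-2s\Lambda\tau\le U_s-U_{2s}\le s\Lambda\tau$.

Run Eq.~\eqref{eq_alg} on the market of scale $s$, with the origin at $\tilde w$ and with $\kappa=3\Lambda/\epsilon'$, $R=s\tau\kappa$ and $\eta=1/(40\kappa)$. Eq.~\eqref{eq_reg}, convexity and Eq.~\eqref{eq_gap} give
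\begin{align*}
2R\norm{\nu^\circ}_1=\ip{\nu^\circ}{z^\circ}&\le\ip{Z_{(s)}(\tilde w+z^\circ)}{z^\circ}\\
&\le U_s(\tilde w)-U_s(\tilde w+z^\circ)\le2R\epsilon_0+R\epsilon' .
\end{align*}
Moreover $\norm{\lambda V^\circ z^\circ}_1\le\eta/20\le\epsilon'/4$. So the imbalance at $\tilde w+z^\circ$ is at most $\epsilon_0+3\epsilon'/4$. By Proposition~\ref{prop_rate}, $O(\kappa\log\kappa)$ evaluations give wages with imbalance at most $\epsilon_0+\epsilon'$ at scale $s$. After the last stage, the imbalance in the original market is at most $\epsilon$. The total cost is $O(J\kappa\log\kappa)$, with $\kappa=3\Lambda(J+1)/\epsilon$. \qed

\end{document}
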